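# Integer Multicommodity Flows with Reduced Demands: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a supply graph $G=(V,E)$, a demand graph $H=(T,D)$, capacities $c$ and requests $r$, and let $0<\epsilon\le\frac9{10}$ be rational. Srivastav and Stangier proved that if the instance is fractionally solvable and $c,r\ge\frac{6(2-\epsilon)}{\epsilon^2}\lceil\log(2(|E|+|D|+1))\rceil$, then an integer multiflow that respects $c$ and delivers a $(1-\epsilon)$-fraction of every request can be found in deterministic polynomial time. For other instances the same holds with optimally reduced requests in place of $r$.

We give a short proof of this theorem, with the same constant. The commodities are rounded one after another, directly on the edges and without increasing a linear cost. After each commodity, the cost of every edge is adjusted in proportion to its rounding error. The analysis rests on the inequality $\ln a\ge 1-1/a$, and needs no path decomposition, random experiment or derandomization. It also shows that capacities of at least $\frac{6(2-\epsilon)}{\epsilon^2}\ln|E|$ and reduced requests of at least $6/\epsilon$ suffice.

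**Keywords:** multicommodity flows, integer programming, flow rounding, multiplicative weights.

**Classification:** 90C35, 90C10, 68W25, 05C85.

## 1 Introduction

**(a) The Problem:**

An instance $(G,H,c,r)$ consists of loopless undirected graphs $G=(V,E)$ and $H=(T,D)$ with $T\subseteq V$ and $E\neq\emptyset$, capacities $c:E\to\mathbb N$ and requests $r:D\to\mathbb N$. A *multiflow* assigns to each commodity $d=(q_d,s_d)\in D$ an orientation of $G$ and a $(q_d,s_d)$-flow $x_d:E\to\mathbb Q_{\ge0}$ in that orientation. It is *subject to $c$* if $\sum_d x_d(e)\le c(e)$ for every $e\in E$. It *solves* the instance if, in addition, each $x_d$ has value at least $r(d)$. For an integer multiflow we write $f(d)$ for the value of the flow of commodity $d$.

**(1.1) Reduced Demand Multiflow Problem** [11]

Minimize $\sum_d K(d)$ over all $K:D\to\mathbb Q_{\ge0}$ for which some integer multiflow solves $(G,H,c,r-K)$.

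We write $K_I$ for an optimal $K$, and $K_R$ for an optimal $K$ when fractional multiflows are admitted. Fractionally solvable instances are those with $K_R=0$.

**(b) The Results:**

We reprove the main theorem of Srivastav and Stangier. Throughout, $\epsilon$ is a rational number given with the input, and $\log$ may be read as either the binary or the natural logarithm.

**Theorem** ([11]) *Let $0<\epsilon\le\frac9{10}$, and assume that all capacities $c(e)$ and all reduced requests $r(d)-K_R(d)$ are at least*
$$\frac{6(2-\epsilon)}{\epsilon^2}\,\lceil\log(2(|E|+|D|+1))\rceil .$$
*Then a deterministic polynomial-time algorithm finds an integer multiflow subject to $c$ with $f(d)\ge(1-\epsilon)(r(d)-K_R(d))$ for every $d\in D$.*

Theorem 3.1 reaches this conclusion for all $0<\epsilon\le1$, under the weaker assumptions $c\ge\frac{6(2-\epsilon)}{\epsilon^2}\ln|E|$ and $r-K_R\ge6/\epsilon$. The algorithm solves the same linear program as [11] and then performs $O(|D||E|^2)$ arithmetic operations, whatever the value of $\epsilon$. The efficient solvability of that linear program is the only outside result we use.

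**(c) The Methods:**

A single flow can be rounded up or down on every edge so that its value drops by less than one and a prescribed linear cost does not increase. This takes care of the requests. It also takes care of large numbers in the input, because a commodity causes an error of less than one per edge, however much flow it carries.

It remains to keep the errors of different commodities from accumulating on one edge, and for this we choose the costs. Every edge starts with weight $1$. After each commodity its weight is multiplied by $1+\delta\cdot(\text{rounding error})$, and the weights serve as costs for the next commodity. With this rule, saying that the cost does not increase is *the same* as saying that the total weight does not increase. So no weight ever exceeds $|E|$, and taking logarithms gives the capacity bound.

**(d) Related Work:**

The proof in [11] decomposes the fractional flows into paths, splits the path values into small pieces, and rounds these at random, following Raghavan and Thompson [9]. It bounds an upper tail for each edge and a lower tail for each commodity. It then derandomizes by an algorithmic Angluin-Valiant inequality, which is proved elsewhere (see [12]).

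Known tools shorten this route. Raghavan's pessimistic estimators [8] handle unweighted sums, and Doerr [3] gives a simpler derandomization for rational weights. Rounding under cardinality constraints, due to Srinivasan [10] and derandomized in [3], removes the lower tails; see [4, Section 2.1] for its use in routing. Such a proof still consists of a path decomposition, a random rounding scheme, a tail bound and a derandomization. Young [14, 15] avoids solving the linear program by repeated shortest-path augmentations. His algorithm for concurrent flows [15, Section 6.1] is stated for fractional flows, and uses weights on both edges and commodities, variable step sizes and the deletion of satisfied constraints.

Both of our ingredients are known. Lemma 2.1 is the classical integrality of minimum-cost flows, in the form called *costed flow rounding*; see Cohen [2] and Kang and Payor [6]. We include the usual proof by cycle cancelling, as in [6]. The work of Kang and Payor is the closest to ours: they observe that *random* cycle cancelling can replace path decomposition in the randomized algorithm of Raghavan and Thompson. Rounding each commodity separately, with an error per edge of up to the number of commodities, appears in [5, Section 7.1].

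The update is the linear rule of the multiplicative weights method [1], and the total weight plays the part of the estimator in [8]. Minimum-cost flows under exponential edge weights were used for fractional multiflows by Leighton et al. [7], and scaling down before rounding goes back to [9]. Our contribution is to let the signed errors of costed flow rounding drive the weights, which reduces the whole analysis to Lemma 2.2. We have not found this argument in the literature.

## 2 Deterministic Flow Generation

The relaxation of (1.1) has non-negative variables $K(d)$, and non-negative variables $y^d_{uv},y^d_{vu}$ for the two directions of each edge $\{u,v\}$.

**(2.1) The Linear Program**

Minimize $\sum_{d}K(d)$ under the constraints
$$
\begin{aligned}
\sum_{v:\{q_d,v\}\in E}(y^d_{q_dv}-y^d_{vq_d})&\ \ge\ r(d)-K(d) &&(d\in D),\\
\sum_{v:\{u,v\}\in E}(y^d_{uv}-y^d_{vu})&\ =\ 0 &&(d\in D,\ u\in V\setminus\{q_d,s_d\}),\\
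\sum_{d\in D}(y^d_{uv}+y^d_{vu})&\ \le\ c(\{u,v\}) &&(\{u,v\}\in E).
\end{aligned}
$$

Tardos [13] proved that linear programs whose constraint matrix has entries in $\{0,\pm1\}$ can be solved in strongly polynomial time. We solve (2.1) and cancel opposite flows of the same commodity on each edge. This gives $K_R$ and a multiflow $(y_d)$ subject to $c$ in which $y_d$ has value at least $r(d)-K_R(d)$. If a particular optimum $K_R$ is prescribed, we fix $K=K_R$ in (2.1).

We first round a single flow. As in [11], taking an integer part is one of the permitted arithmetic operations.

**Lemma 2.1** *Let $x:E\to\mathbb Q_{\ge0}$ be a $(q,s)$-flow of value $v$ in an orientation of $G$, and let $w:E\to\mathbb Q$. With $O(|E|^2)$ operations one can find an integer $(q,s)$-flow $z$ in the same orientation, of value at least $\lfloor v\rfloor$, such that*
$$\lfloor x(e)\rfloor\le z(e)\le\lceil x(e)\rceil\quad(e\in E)\qquad\text{and}\qquad\sum_{e\in E}w(e)z(e)\le\sum_{e\in E}w(e)x(e).$$

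**Proof.** Regard $w(e)$ as the cost per unit of flow on $e$. Add an arc from $s$ to $q$ with flow $v$ and cost $0$, so that flow is conserved at every vertex. Call an arc *fractional* if its flow is not an integer. By conservation, no vertex meets exactly one fractional arc. Hence the fractional arcs, if there are any, contain a cycle when directions are ignored.

Pushing flow around this cycle (adding on forward arcs, subtracting on backward arcs) preserves conservation, and the two senses of traversal change the cost at opposite rates. Choose a sense in which the cost does not increase, and push until the flow on some arc of the cycle first becomes an integer. Repeat while fractional arcs remain.

An arc with integer flow is never changed. So every arc, including the added one, ends at the floor or the ceiling of its initial flow. There are at most $|E|+1$ pushes, each taking $O(|E|)$ operations. Finally, delete the added arc. □

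**(2.2) Integer Flow Generation ROUND($\delta$)**

INPUT: A multiflow $(x_d)_{d\in D}$ and a rational number $0<\delta<1$.
OUTPUT: An integer multiflow $(z_d)_{d\in D}$.

Set $w(e):=1$ for all $e\in E$. Then, for each $d\in D$ in turn:

1. Round $x_d$ to $z_d$ by Lemma 2.1, using the current weights $w$.
2. For each $e\in E$, multiply $w(e)$ by $1+\delta\,(z_d(e)-x_d(e))$.

**Lemma 2.2** *The output of ROUND($\delta$) satisfies, for every $e\in E$,*
$$\frac1{1+\delta}\sum_{d\in D}z_d(e)\ \le\ \frac1{1-\delta}\sum_{d\in D}x_d(e)+\frac{\ln|E|}{\delta}. \tag{1}$$

**Proof.** Since $|z_d(e)-x_d(e)|<1$, every factor in step 2 lies between $1-\delta$ and $1+\delta$, so the weights stay positive. Step 2 changes their sum by $\delta\sum_e w(e)(z_d(e)-x_d(e))$, which is at most $0$ by step 1. Hence every final weight is at most $|E|$.

Fix $e$. Its final weight is $\prod_d a_d$, where $a_d=1+\delta(z_d(e)-x_d(e))$. From $\ln a\ge(a-1)/a$ and $x_d(e),z_d(e)\ge0$ we get
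$$\ln|E|\ \ge\ \sum_d\ln a_d\ \ge\ \sum_d\frac{\delta z_d(e)-\delta x_d(e)}{a_d}\ \ge\ \delta\sum_d\Big(\frac{z_d(e)}{1+\delta}-\frac{x_d(e)}{1-\delta}\Big).\qquad\square$$

## 3 Approximation of the Reduced Demands

**Theorem 3.1** *Let $0<\epsilon\le1$, and let $(G,H,c,r)$ be an instance with $c(e)\ge\frac{6(2-\epsilon)}{\epsilon^2}\ln|E|$ for all $e\in E$. Then one can find deterministically an integer multiflow subject to $c$ with*
$$f(d)\ \ge\ \big\lfloor(1-\tfrac56\epsilon)(r(d)-K_R(d))\big\rfloor\qquad(d\in D). \tag{2}$$
*In particular, $f(d)\ge(1-\epsilon)(r(d)-K_R(d))$ whenever $r(d)-K_R(d)\ge6/\epsilon$. The algorithm is strongly polynomial: it solves (2.1) once and performs $O(|D||E|^2)$ further operations on numbers of polynomial length.*

**Proof.** Let $(y_d)$ be the multiflow obtained from (2.1). Run ROUND($\delta$) with
$$x_d=(1-\tfrac56\epsilon)\,y_d,\qquad\delta=\frac{\epsilon}{4-\epsilon}.$$

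*Requests.* Lemma 2.1 gives (2). The floor in (2) loses less than $1$, and $1\le\frac\epsilon6(r(d)-K_R(d))$ when $r(d)-K_R(d)\ge6/\epsilon$.

*Capacities.* We have $\frac{1-\delta}{1+\delta}=1-\frac\epsilon2$ and $\frac{1-\delta}{\delta}=\frac{2(2-\epsilon)}{\epsilon}$. Multiplying (1) by $1-\delta$ therefore gives
$$\Big(1-\frac\epsilon2\Big)\sum_d z_d(e)\ \le\ \sum_d x_d(e)+\frac{2(2-\epsilon)}{\epsilon}\ln|E|\ \le\ \Big(1-\frac{5\epsilon}6\Big)c(e)+\frac\epsilon3\,c(e)\ =\ \Big(1-\frac\epsilon2\Big)c(e).$$
So $(z_d)$ is subject to $c$.

*Running time.* ROUND applies Lemma 2.1 $|D|$ times and makes $|D||E|$ weight updates. Let $N$ be the product of the denominators of $\delta$ and of all the $x_d(e)$; it has polynomial length. During the rounding, the flow on each arc remains a multiple of $1/N$ and moves by less than $1$. All weights are multiples of $N^{-2|D|}$ in $(0,|E|]$. Thus all numbers have polynomial length. □

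**Corollary 3.2** *The Theorem stated in Section 1(b) holds.*

**Proof.** The number $\lceil\log(2(|E|+|D|+1))\rceil$ is at least $\ln|E|$ and at least $1$, and $\frac{6(2-\epsilon)}{\epsilon^2}\ge\frac6\epsilon$. So the capacities satisfy the assumption of Theorem 3.1, and every reduced request is at least $6/\epsilon$. □

Taking $\epsilon=\frac12$ and $K_R=0$ in Theorem 3.1 gives the $\frac12$-approximation of [11], again under weaker assumptions.

**Corollary 3.3** *For a fractionally solvable instance with all capacities at least $36\ln|E|$ and all requests at least $12$, an integer multiflow subject to $c$ with $f(d)\ge r(d)/2$ for every $d\in D$ can be found in strongly polynomial time.* □

**Remark.** Theorem 3.2 of [11] restates the main theorem with two differences.

First, it gives an explicit time bound. Its proof charges $O(\epsilon^{-4}m^3\log^2m\log\frac m\epsilon)$ for the rounding, where $m=|E|+|D|$. Our rounding takes $O(m^3)$ operations, and the linear program is the same.

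Second, its conclusion is printed with $K_I$, although its proof, like the theorem in the introduction of [11], has $K_R$. We have proved the version with $K_R$. Since $\sum_dK_R(d)\le\sum_dK_I(d)$, that version also gives $\sum_df(d)\ge(1-\epsilon)\sum_d(r(d)-K_I(d))$.

## 4 Conclusion and Open Problems

1. Once the linear program is solved, the theorem of Srivastav and Stangier needs only one cost-respecting rounding per commodity. A logarithmic lower bound is needed only on the capacities, and it does not involve the number of commodities.

2. ROUND looks neither at the capacities nor at the commodities still to come, so the fractional flows may be supplied one at a time. It never reverses an arc, so the proof also applies to directed supply graphs.

3. It is asked in [11] what can be achieved for smaller capacities, in particular for constant ones. Because of the term $\ln|E|$ in (1), the present argument does not answer that question.
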